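# ON THE OPTIMAL EXPONENTS OF STOCHASTIC APPROXIMATION FOR MONOTONE LIPSCHITZ EQUATIONS IN HILBERT SPACE WITH TIME VARYING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

In the method of Robbins and Monro [17] one takes an observation $Y_n$ at a point $X_n$ and moves to

$$X_{n+1}=X_n-a_nY_n. \tag{1.1}$$

The *design point* $X_n$ is both the current estimate of the root and the level at which the system is operated. Its accuracy therefore matters at every $n$.

Watanabe [20] studied (1.1) in a Hilbert space $H$ with regression functions $M_n$ depending on time. His first problem is to follow a root of $M_n$. His second is to approach a root of a function $M$ which the $M_n$ only approximate. In both he wished to allow non-unique roots, and he sought bounds on $X_n$ valid for all $n$. His convergence theorems, however, confine the roots of $M_n$ to shrinking balls. His theorems on rates assume $(M_n(x),x-\theta_n)\ge C_1\|x-\theta_n\|^2$, which forces uniqueness.

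We ask how accurate the design points can be when no condition of this kind is available. We take the function whose root is sought to be monotone and Lipschitz. Its roots may form any closed convex set, and it may be arbitrarily flat, so we measure error by the residual $\|M(X_n)\|$. The errors of observation need only have bounded conditional variance. We obtain the following results.

**(A)** In the second problem, let $M$ have a root and let $\sup_x\|M_n(x)-M(x)\|=O(n^{-\gamma})$, $\gamma>0$. A procedure which uses only the Lipschitz constant attains

$$\|M(X_n)\|=O\big(n^{-\min(\gamma,1/3)}\log^6 n\big),$$

both almost surely and in root mean square.

**(B)** If $H$ is infinite-dimensional, no procedure can improve the exponent $1/3$. This is so even for one fixed affine $M$ observed without bias, with independent, identically distributed Gaussian errors.

**(C)** In the first problem, let the monotone Lipschitz functions $M_n$ have roots in a known ball and change uniformly by at most a small known $\delta$ per step. After an initial period, a root mean square residual of order $\delta^{1/4}\log^6(1/\delta)$ can be maintained. In infinite dimension the exponent $1/4$ is optimal.

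We compare these results with earlier work. For (1.1) and nonexpansive maps in Euclidean space, Bravo and Cominetti [4] obtained the exponent $1/6$ for the last iterate and $1/4$ for a random iterate. Sharper last-iterate bounds for that recursion are given in [19]. We know of no earlier exponent above $1/4$ that holds for all design points in the present generality.

If only a terminal estimate is judged, the exponent $1/2$ is attainable up to logarithms (Chen and Luo [5]; see also [12], [21], [23]). Yoon and Loizou [22] reach the terminal exponent $1/3$ under a cocoercivity condition, and point out that their guarantee does not extend to intermediate iterates. By (B), the terminal exponent $1/2$ cannot be transferred to the design points by any method. Thus Robbins and Monro's identification of estimate and design costs a power of $n$.

The tracking of a unique root goes back to Dupač [7]. Under strong convexity the known exponent of the drift is $1/3$ [6].

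We do not determine the best powers of the logarithms, the rates in a fixed finite dimension, or the rates for the subclass of gradients. Our lower bounds do not cover models in which the same error can be reused at two points.

Section 2 contains the lemmas. The main one shows that a suitable long-memory correction makes every step of a nonexpansive iteration small, even under arbitrary small perturbations. Section 3 gives the procedure and the upper bounds, Section 4 the lower bounds, and Section 5 two applications.

## § 2. Preliminaries.

Let $H$ be a real separable Hilbert space. The letters $C,c$ denote positive absolute constants which may change from line to line. The numbers $L,D,\sigma$ are positive.

Let $B\subset H$ be a nonempty closed convex set, with metric projection $\Pi$ and normal cones $N_B(x)$. We call $F:B\to H$ *admissible* if

$$(F(x)-F(y),x-y)\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|\qquad(x,y\in B).$$

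Its residual is $r_F(x)=\inf\{\|F(x)+v\|:v\in N_B(x)\}$, and a *root* is a point where $r_F=0$. For $B=H$ we have $r_F(x)=\|F(x)\|$.

If $B$ is the ball of radius $2D$ about $0$, and $F(\theta)=0$ for some $\|\theta\|\le D$, then

$$r_F(x)\le\|F(x)\|\le4r_F(x)\qquad(x\in B). \tag{2.1}$$

Indeed, for $v\in N_B(x)$ we have $D\|v\|\le(F(x)+v,x-\theta)\le3D\|F(x)+v\|$.

**ASSUMPTION I.** For a filtration $\{\mathcal A_n\}$, the point $X_n\in B$ is $\mathcal A_{n-1}$-measurable, $Y_n$ is $\mathcal A_n$-measurable, and $\xi_n=Y_n-M_n(X_n)$ satisfies

$$\mathrm E[\xi_n\mid\mathcal A_{n-1}]=0,\qquad \mathrm E[\|\xi_n\|^2\mid\mathcal A_{n-1}]\le\sigma^2.$$

This assumption is in force throughout.

Let $g\ge3$ be odd. Divide $gk$ consecutive observations at one point into $g$ consecutive groups of size $k$, and form the group means. About each mean draw the smallest closed ball containing more than half of the means. The first mean whose ball has the least radius is called the *$(g,k)$-median*. This device and the next lemma are standard ([15], [9]).

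**LEMMA 1.** *Let at most $2^g$ such medians be formed at predetermined times, and let $\|M_n(X_n)-F(X_n)\|\le b$ for all observations used. Then each median is within $3b+3\nu$ of the corresponding value of $F$, where $\nu\ge0$ is a random variable with*

$$\mathrm P[\nu>4\lambda\sigma/\sqrt k\,]\le\lambda^{-g}\qquad(\lambda\ge1). \tag{2.2}$$

*In particular $\mathrm E\nu^2\le C\sigma^2/k$.*

**PROOF.** Suppose more than half of the means are within $s$ of a point. Then the selected ball has radius at most $2s$ and contains one of these means, so its centre is within $3s$ of the point.

For each $(g,k)$-median take the ordinary median of the norms of the $g$ group means of the $\xi_n$, and let $\nu$ be the largest of these numbers. Given the past, each such norm exceeds $4\lambda\sigma/\sqrt k$ with probability at most $(4\lambda)^{-2}$. Hence the left side of (2.2) is at most $2^g\cdot2^g(4\lambda)^{-g}$. ∎

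Put $\mu_j=1/(j(j+1))$ for $j\ge1$, so that $\sum\mu_j=1$. Consider the Hilbert space of sequences $u=(w,z_1,z_2,\dots)$ in $H$ with norm

$$|u|^2=\|w\|^2+\sum_j\mu_j\|z_j\|^2.$$

Define

$$Q(u)=\sum_j\mu_j2^{-j}\|w-z_j\|^2,$$

$$Au=\Big(w-\sum_j\mu_j2^{-j}(w-z_j),\ \big(z_j+2^{-j}(w-z_j)\big)_{j\ge1}\Big).$$

The inner product of $u-Au$ and $u$ is $Q(u)$. By Schwarz's inequality,

$$|u-Au|^2\le\Big(\sum_j\mu_j2^{-j}+\frac12\Big)Q(u)\le Q(u).$$

Therefore $|Au|^2\le|u|^2-Q(u)$.

Let $J:H\to H$ be nonexpansive, and let $\Phi u$ be obtained by applying $J$ to the first coordinate of $Au$. Then

$$|\Phi u-\Phi u'|^2\le|u-u'|^2-Q(u-u'). \tag{2.3}$$

An *$\eta$-orbit* is a sequence satisfying $u_{t+1}=\Phi u_t+(\eta_t,0,0,\dots)$ with $\|\eta_t\|\le\eta$.

The next lemma shows that $Q$ controls oscillation on every time scale.

**LEMMA 2.** *Let $h=2^{i-1}$ with $i\ge1$. Let $v_t=(w_t,z_{1,t},\dots)$, $0\le t<2h$, obey the recursion $z_{j,t+1}=z_{j,t}+2^{-j}(w_t-z_{j,t})$. Then*

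$$\frac1h\sum_{t<h}|v_{t+h}-v_t|^2\le28\,i(i+1)\sum_{t<2h}Q(v_t).$$

**PROOF.** Write $[f]^2=\sum_{t<h}\|f_{t+h}-f_t\|^2$. Put

$$E_j=\mu_j2^{-j}\sum_{t<2h}\|w_t-z_{j,t}\|^2,\qquad E=\sum_jE_j.$$

By Schwarz's inequality and the recursion,

$$\mu_j[w-z_j]^2\le2^{j+1}E_j,\qquad \mu_j[z_j]^2\le2^{-j}h^2E_j.$$

Taking $j=i$ gives $[w]^2\le(2+2^{-1/2})^2hE/\mu_i\le8hE/\mu_i$. For $j\ge i$ we have $\mu_j[z_j]^2\le hE_j$. For $j<i$ we have $\mu_j[z_j]^2\le2\mu_j[w]^2+4hE_j$. Thus

$$[w]^2+\sum_j\mu_j[z_j]^2\le3[w]^2+4hE\le28hE/\mu_i.\qquad∎$$

**LEMMA 3.** *Let $m\ge20$ be an integer and $T=2^m$. Let $u_0,\dots,u_T$ be an $\eta$-orbit of diameter at most $\Delta$. Put $R=|\Phi u_0-u_0|$ and $\Gamma=m^2\Delta/T+m^3\eta$. Then*

$$|u_{t+1}-u_t|\le2e^{-3t/T}R+C\Gamma\qquad(0\le t<T), \tag{2.4}$$

$$|\Phi u_T-u_T|\le R/8+C\Gamma. \tag{2.5}$$

**REMARK.** For linear operators, a logarithmic amplification of bounded perturbations is familiar from discrete maximal regularity; compare [10]. Here $J$ is an arbitrary nonexpansive map.

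**PROOF.** We compare the largest speeds of the orbit on successive time scales. Let $h_*\ge1$ be the largest power of two not exceeding $T/(1000m^2)$. For $h=1,2,4,\dots,h_*$ put

$$V_h=\max_{0\le t\le T-h}e^{3t/T}\,\frac{|u_{t+h}-u_t|}{h}.$$

Then $V_{h_*}\le Cm^2\Delta/T$. We claim that, for $h<h_*$,

$$(1-100m^2h/T)\,V_h\le\max\{V_{2h},\,1.01R\}+Cm^2\eta. \tag{2.6}$$

Fix $h$ and put $v_t=(u_{t+h}-u_t)/h$. Let $t_*$ attain the maximum defining $V_h$, and put $S=|v_{t_*}|$ and $\lambda=e^{6h/T}$. Note that $\lambda\le1.01$ and $\lambda^2-1\le13h/T$.

First suppose $t_*<2h$. The exact orbit $\Phi^tu_0$ has steps of length at most $R$, and $|u_t-\Phi^tu_0|\le t\eta$. Hence $S\le R+5\eta$, and (2.6) follows.

Next suppose $t_*\ge2h$, and put $s=t_*-2h$. By (2.3),

$$|v_{t+1}|\le|v_t|+\frac{2\eta}h,\qquad |v_{t+1}|^2\le|v_t|^2-Q(v_t)+\frac{4\eta}h|v_{t+1}|.$$

The first inequality and the choice of $t_*$ give $S-4\eta\le|v_t|\le\lambda S$ for $s\le t\le t_*$. Summing the second gives

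$$E:=\sum_{t=s}^{t_*-1}Q(v_t)\le13(h/T)S^2+8\lambda\eta S.$$

By Lemma 2 there is a $t\in[s,s+h)$ with $|v_{t+h}-v_t|^2\le28m^2E$. For this $t$ the parallelogram law yields

$$\begin{aligned}\Big|\frac{u_{t+2h}-u_t}{2h}\Big|^2&=\frac{|v_t|^2+|v_{t+h}|^2}2-\frac{|v_{t+h}-v_t|^2}4\\&\ge S^2-8\eta S-7m^2E\\&\ge S\{(1-91m^2h/T)S-60m^2\eta\}.\end{aligned}$$

The expression in braces is at most $S$, so it is a lower bound for $|u_{t+2h}-u_t|/(2h)$. Multiply this bound by $e^{3t/T}$, which lies between $(1-6h/T)e^{3t_*/T}$ and $e^3$. This gives (2.6).

There are fewer than $m$ values of $h<h_*$, and the product of the factors $1-100m^2h/T$ is at least $0.9$. Iterating (2.6), we get

$$0.9V_1\le\max\{V_{h_*},1.01R\}+Cm^3\eta,$$

which proves (2.4). Since $|\Phi u_T-u_T|\le|u_T-u_{T-1}|+\eta$, (2.5) follows. ∎

Now let $F$ be admissible and $a=1/(2L)$. For $x\in H$, the map $w\mapsto\Pi(x-aF(w))$ is a contraction of $B$ with ratio $1/2$. Call its fixed point $J_Fx$. We have $x-J_Fx\in a(F+N_B)(J_Fx)$, and $F+N_B$ is monotone, so $J_F$ is nonexpansive. It fixes every root of $F$. We approximate it by a few contraction steps, as in [14].

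**LEMMA 4.** *Let $\omega_0\in B$ and $\omega_{l+1}=\Pi(x-ay_l)$, where $\|y_l-F(\omega_l)\|\le\beta$. Then*

$$\|\omega_l-J_Fx\|\le2^{-l}\|\omega_0-J_Fx\|+2a\beta, \tag{2.7}$$

$$a\,r_F(\omega_l)\le\|x-J_Fx\|+2\|\omega_0-J_Fx\|+5a\beta\qquad(l\ge1). \tag{2.8}$$

**PROOF.** The inequality $\|\omega_{l+1}-J_Fx\|\le\frac12\|\omega_l-J_Fx\|+a\beta$ gives (2.7). Since $x-ay_{l-1}-\omega_l\in N_B(\omega_l)$,

$$a\,r_F(\omega_l)\le\|x-\omega_l\|+\tfrac12\|\omega_l-\omega_{l-1}\|+a\beta.$$

Now (2.8) follows from (2.7). ∎

## § 3. Upper bounds.

Put

$$c_i=\sum_{j\ge1}\mu_j2^{-j}(1-2^{-j})^i\qquad(i\ge0).$$

Let $w_1=X_1\in B$ be a constant. At *stage* $t=1,2,\dots$, given integers $p_t,g_t,k_t$, compute

$$\begin{aligned}x_t&=w_t-\sum_{i=0}^{t-2}c_i(w_{t-i}-w_{t-i-1}),\\ \omega_{t,0}&=w_t,\qquad \omega_{t,l+1}=\Pi(x_t-ay_{t,l})\quad(0\le l<p_t),\\ w_{t+1}&=\omega_{t,p_t}.\end{aligned} \tag{3.1}$$

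Here $y_{t,l}$ is the $(g_t,k_t)$-median of new observations taken at $\omega_{t,l}$. The index $n$ counts individual observations, and $X_n$ is the point at which the $n$-th is taken. No observation is left out of the bounds below.

The sum in (3.1) is a negative momentum with very long memory. One-step negative momentum was studied in [8], and regularization towards several centres with geometrically spaced strengths in [2] and [5].

To connect (3.1) with § 2, put

$$z_{j,1}=w_1,\qquad z_{j,t+1}=z_{j,t}+2^{-j}(w_t-z_{j,t}),\qquad u_t=(w_t,z_{1,t},\dots).$$

All coordinates of $u_t$ lie in $B$. By induction,

$$w_t-z_{j,t}=\sum_{i=0}^{t-2}(1-2^{-j})^i(w_{t-i}-w_{t-i-1}),$$

so $x_t$ is the first coordinate of $Au_t$.

Let $F$ be admissible, and define $\Phi$ with $J=J_F$. Suppose the medians at stage $t$ are within $\beta$ of the values of $F$. By (2.7), $u_{t+1}=\Phi u_t+(\eta_t,0,\dots)$ with

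$$\|\eta_t\|\le2^{-p_t}|\Phi u_t-u_t|+2a\beta. \tag{3.2}$$

Moreover $x_t-w_t=-\sum_j\mu_j(z_{j,t+1}-z_{j,t})$ has norm at most $|u_{t+1}-u_t|$, and $\|w_t-J_Fx_t\|\le|u_{t+1}-u_t|+\|\eta_t\|$. Hence (2.8) gives

$$a\,r_F(\omega_{t,l})\le4|u_{t+1}-u_t|+3\|\eta_t\|+5a\beta\qquad(1\le l\le p_t). \tag{3.3}$$

Since $\omega_{t,0}=\omega_{t-1,p_{t-1}}$, this covers every design point except $w_1$.

We begin with the first problem.

**THEOREM 3.1.** *Suppose that*

(i) *$B$ has diameter at most $D$ and every $M_n$ is admissible;*

(ii) *$\sup_{x\in B}\|M_{n+1}(x)-M_n(x)\|\le\delta$ for all $n$;*

(iii) *$\varepsilon=(LD\sigma^2\delta)^{1/4}$ satisfies $0<\varepsilon\le\min\{\sigma,LD\}$.*

*Put $m=20+\lceil\log_2(LD/\varepsilon)\rceil$, and use (3.1) with*

$$p_t=2m+2,\qquad g_t=2m+3,\qquad k_t=\lceil\sigma^2/\varepsilon^2\rceil.$$

*Then*

$$\big(\mathrm E\,r_{M_n}(X_n)^2\big)^{1/2}\le Cm^6\varepsilon\qquad\text{for all }n\ge Cm^3\varepsilon/\delta. \tag{3.4}$$

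**REMARK.** By (2.1), the theorem also bounds $\|M_n(X_n)\|$ for unconstrained equations having roots in a known ball.

**PROOF.** We first prove a deterministic statement. Let $t>m2^m$. Suppose that in the $m2^m$ stages ending with stage $t$, all medians are within $\beta$ of the values of one admissible $F$.

Both the diameter of the orbit and $|\Phi u_s-u_s|$ are at most $\sqrt2D$. By (3.2), these stages form an $\eta$-orbit with $\eta=4^{-m}D+2a\beta$. Cut it into $m$ pieces of length $2^m$. Applying (2.5) to the first $m-1$ pieces and (2.4) to the last, we obtain

$$|u_{s+1}-u_s|\le C(m^22^{-m}D+m^3a\beta)$$

on the last piece. By (3.3), every design point $X$ of stage $t$ satisfies

$$r_F(X)\le C(m^22^{-m}LD+m^3\beta). \tag{3.5}$$

The number of observations in $m2^m$ stages is

$$n_*\le Cm^3LD\sigma^2/\varepsilon^3=Cm^3\varepsilon/\delta.$$

For $n>n_*$, let $t$ be the stage containing observation $n$, and take $F=M_n$. The stages concerned contain at most $2^{2m+3}$ medians. By (ii) and Lemma 1 we may take $\beta=3\delta n_*+3\nu$, where $\mathrm E\nu^2\le C\varepsilon^2$. Then (3.5) gives (3.4). ∎

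In the second problem the functions $M_n$ need not be monotone or continuous, and need not have roots.

**THEOREM 3.2.** *Suppose that*

(i) *$M$ is admissible and has a root $\theta$, with $\|X_1-\theta\|\le D$ and $r_M(X_1)\le LD$;*

(ii) *$\sup_{x\in B}\|M_n(x)-M(x)\|\le b_n$, where $\{b_n\}$ is nonincreasing.*

*Fix $0<\tau\le1$. For $2^m\le t<2^{m+1}$, $m=0,1,\dots$, use (3.1) with*

$$p_t=2m+2,\qquad g_t=2m+3,\qquad k_t=\lceil\tau4^m\rceil.$$

*Put $\bar b_n=\max_{j\le n}(j/n)^{1/3}b_j$.*

(1) *There is a random variable $\Lambda$ with $\mathrm E\Lambda^2\le C$ such that almost surely, for all $n\ge1$,*

$$r_M(X_n)\le C\log^6(n+1)\left\{\Big(LD+\frac{\Lambda\sigma}{\sqrt\tau}\Big)\Big(\frac1n+\Big(\frac\tau n\Big)^{1/3}\Big)+\bar b_n\right\}. \tag{3.6}$$

(2) *If $B$ is bounded and $b_n\to0$, however slowly, then $r_M(X_n)\to0$ almost surely.*

**PROOF.** Call the stages $2^m\le t<2^{m+1}$ the $m$-th *period*, and let $n_m$ be the index of its first observation. The period contains at most $2^{2m+3}$ medians. Let $\nu_m$ be the corresponding variable of Lemma 1 with $F=M$, and put

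$$\Lambda=\sup_m\frac{2^m\sqrt\tau\,\nu_m}{\sigma}.$$

For $\lambda\ge2$ we have $\mathrm P[\Lambda>4\lambda]\le\sum_m\lambda^{-2m-3}\le2\lambda^{-3}$, so $\mathrm E\Lambda^2\le C$. The medians of period $m$ are within

$$\beta_m=3b_{n_m}+3\cdot2^{-m}\Lambda\sigma/\sqrt\tau$$

of the values of $M$. The rest of the argument is deterministic.

The point $\bar\theta=(\theta,\theta,\dots)$ is fixed by $\Phi$. With $\rho_t=|u_t-\bar\theta|$ we therefore have $|\Phi u_t-u_t|\le2\rho_t$. In period $m$, (3.2) gives

$$\|\eta_t\|\le2t^{-2}\rho_t+2a\beta_m,\qquad \rho_{t+1}\le(1+2t^{-2})\rho_t+2a\beta_m.$$

Put $D_m=D+a\sum_{i\le m}2^i\beta_i$. Since $\prod(1+2t^{-2})<\infty$, we have $\rho_t\le CD_m$ for $t\le2^{m+1}$. Consequently $\|\eta_t\|\le C2^{-m}D_m$ in period $m$.

Put

$$\Gamma_m=(m+1)^32^{-m}D_m,\qquad R_m=|\Phi u_{2^m}-u_{2^m}|.$$

For $m\le20$, the bound on $\rho_t$ gives $R_m\le C\Gamma_m$. For $m\ge20$, (2.5) gives $R_{m+1}\le R_m/8+C\Gamma_m$. As $\Gamma_m\le2\Gamma_{m+1}$, induction yields $R_m\le C\Gamma_m$ for all $m$.

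It follows that $|u_{t+1}-u_t|\le C\Gamma_m$ throughout period $m$, by (2.4) if $m\ge20$ and by the bound on $\rho_t$ otherwise. By (3.3) and (i), every observation $n$ of this period satisfies

$$r_M(X_n)\le C(m+1)^4\Big\{2^{-m}\Big(LD+\frac{\Lambda\sigma}{\sqrt\tau}\Big)+\max_{i\le m}2^{i-m}b_{n_i}\Big\}. \tag{3.7}$$

Counting observations, we find

$$2^m\le n\le C(m+1)^22^m\lceil\tau4^m\rceil,\qquad n_i\ge c\,2^i\lceil\tau4^i\rceil.$$

Therefore

$$2^{-m}\le C(m+1)^2\{n^{-1}+(\tau/n)^{1/3}\},\qquad 2^{i-m}\le C(m+1)(n_i/n)^{1/3}\quad(i\le m).$$

Substitution in (3.7) proves (1).

For (2), note that the proof of (3.5) holds for any fixed $m\ge20$, provided $p_t\ge2m+2$ in the stages concerned. This is eventually true, and the errors of the medians tend to zero almost surely. Hence

$$\limsup_n r_M(X_n)\le Cm^22^{-m}L\operatorname{diam}B$$

for every $m\ge20$, which proves (2). ∎

**COROLLARY 3.2.1.** *Let $B=H$, let $M$ be admissible and have a root, and let $\sup_x\|M_n(x)-M(x)\|\le Kn^{-\gamma}$ for some $K,\gamma>0$. With $\tau=1$ the procedure depends only on $L$ and $X_1$, and*

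$$\mathrm E\sup_{n\ge1}\left(\frac{n^{\min(\gamma,1/3)}\,\|M(X_n)\|}{\log^6(n+1)}\right)^2<\infty.$$

This follows at once from (3.6). It contains a mean square bound and a bound holding for all $n$ with prescribed probability, which are the two forms considered in [20].

If $\sigma\le LD$ and $b_n=0$, the choice $\tau=(\sigma/LD)^2$ in (3.6) gives the root mean square bound

$$C\log^6(n+1)\,\big\{LD/n+(LD\sigma^2/n)^{1/3}\big\}. \tag{3.8}$$

## § 4. Lower bounds.

In this section $H$ is infinite-dimensional. A *procedure* is any rule which chooses $X_n$ measurably from $Y_1,\dots,Y_{n-1}$ and an independent random seed. It may know all numerical parameters and the law of the errors.

We hide a shift operator in random directions. Shifts are the usual hard examples without noise [16]. Randomly rotated chains whose discovery is delayed by noise appear in [3], and change-of-measure bounds on correlations with hidden vectors appear in [18]. The point here is that, with additive Gaussian errors, progress along the chain is limited by the accumulated squared residual, whatever the number of observations.

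Let $N\ge1$, $K=2N+2$ and $\ell=L/2$. Let $v_1,\dots,v_K$ be a uniformly distributed orthonormal frame in a fixed subspace $R^d\subset H$. Put

$$Sx=\sum_{k<K}(x,v_k)v_{k+1},\qquad f=\frac{LD}{8N}\cdot\frac{v_1+\dots+v_N}{\sqrt N}.$$

For given numbers $s_j\in[0,1]$, define

$$M_j(x)=\ell(x-Sx)-s_jf. \tag{4.1}$$

Since $\|S\|\le1$, the function $M_j$ is admissible. It vanishes at $s_j\ell^{-1}\sum_{i=0}^{K-1}S^if$, a point of norm at most $K\|f\|/\ell\le D$.

Let the errors $\xi_j$ be independent of each other and of the frame, with law $\mathcal N(0,\sigma^2I_d/d)$ on $R^d$.

**LEMMA 5.** *Fix $N$, integers $1\le n_0\le n$, and numbers $\alpha>0$ and $0\le\rho<\infty$. Suppose $s_j=0$ for $j<n_0$, and let $n'$ be the number of $j\le n$ with $s_j=1$. For all sufficiently large $d$, every procedure with $\|X_j\|\le\rho$ for $j<n_0$ satisfies*

$$\sum_{j=n_0}^n\|M_j(X_j)\|^2\ge\min\Big\{\frac{\sigma^2N}{210},\ n'\Big(\frac{LD}{80N}\Big)^2\Big\} \tag{4.2}$$

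*with probability at least $1-\alpha$. The required $d$ does not depend on the procedure.*

For $n_0=1$ there is no restriction on the design points.

**PROOF.** For $1\le k\le K$, let $\Pi_k$ be the orthogonal projection onto the span of $v_k,\dots,v_K$. Put $x^\perp=x-\Pi_1x$. Then

$$\|M_j(x)\|\ge\ell\|x^\perp\|. \tag{4.3}$$

Define

$$G_{k,j}=\Pi_k(\ell SX_j+s_jf),\qquad I_{k,j}=\sigma^{-2}\sum_{i<j}\|G_{k,i}\|^2,$$

$$U_{k,j}=\log\Big(1+\frac{\|\Pi_kX_j\|^2}{\|X_j^\perp\|^2}\Big),$$

with the convention $0/0=0$.

*Step 1: a change of measure.* Fix $k$ and $j$. Let $\mathrm P_k$ be the law of the experiment in which the mean of $Y_i$ is changed to $M_i(X_i)+G_{k,i}$. As a function of $X_i$, this mean involves only $v_1,\dots,v_{k-1}$. Under $\mathrm P_k$, given these vectors and $X_j$, the frame $v_k,\dots,v_K$ is therefore still uniform in their orthogonal complement in $R^d$.

It follows that $e^{U_{k,j}}$ is stochastically bounded under $\mathrm P_k$ by $(1-Z)^{-1}$, where $Z$ has the beta law with parameters $a'=(K-k+1)/2$ and $b'=(d-K)/2$. As $d\to\infty$,

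$$\mathrm E(1-Z)^{-d/4}=\frac{\Gamma(b'-d/4)\,\Gamma(a'+b')}{\Gamma(b')\,\Gamma(a'+b'-d/4)}\longrightarrow2^{a'}.$$

Thus $\mathrm E_k\exp(dU_{k,j}/4)\le2^K$ for large $d$.

Put $W=d\sigma^{-2}\sum_{i<j}(\xi_i,G_{k,i})$. On the frame, the seed and the first $j-1$ observations, the density of $\mathrm P_k$ with respect to the true law is $\exp(W-dI_{k,j}/2)$. Hence

$$\mathrm E\exp(dU_{k,j}/4+W-dI_{k,j}/2)\le2^K.$$

Also $\mathrm E\exp(-W-dI_{k,j}/2)=1$. Schwarz's inequality gives

$$\mathrm E\exp(dU_{k,j}/8-dI_{k,j}/2)\le2^{K/2}.$$

Put $\zeta=2^{-N-2}(1+54L^2\rho^2/\sigma^2)^{-n_0}$. By Markov's inequality, the event

$$U_{k,j}\le4(\zeta+I_{k,j})\qquad\text{for all }k\le K,\ j\le n \tag{4.4}$$

fails with probability at most $nK2^{K/2}e^{-d\zeta/2}$. This is at most $\alpha$ for large $d$. From now on we assume (4.4).

*Step 2: propagation along the chain.* Put

$$q_{k,j}=\min\{1,\zeta+I_{k,j}\},\qquad \kappa_j=\|M_j(X_j)\|^2/\sigma^2.$$

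Since $e^{4q}-1\le54q$ on $[0,1]$, (4.3) and (4.4) imply

$$q_{k,j}<1\quad\Longrightarrow\quad \ell^2\|\Pi_kX_j\|^2\le54\,q_{k,j}\|M_j(X_j)\|^2. \tag{4.5}$$

For $j<n_0$ we have $\|G_{k,j}\|\le\ell\|\Pi_1X_j\|$ and $\kappa_j\le L^2\rho^2/\sigma^2$. As long as $\max_kq_{k,j}<1$, this maximum therefore grows by a factor of at most $1+54\kappa_j$ at step $j$. By the choice of $\zeta$,

$$q_{k,n_0}\le2^{-N-2}\qquad\text{for all }k. \tag{4.6}$$

We claim that, for $k>N$,

$$q_{k,j+1}\le q_{k,j}+70\,\kappa_j\,q_{k-1,j}. \tag{4.7}$$

This is trivial if $q_{k,j}=1$. If $q_{k-1,j}<1$, it follows from (4.5), because $\Pi_kf=0$ gives $\|G_{k,j}\|\le\ell\|\Pi_{k-1}X_j\|$. In the remaining case $q_{k,j}<1=q_{k-1,j}$, write

$$G_{k,j}=\ell\Pi_kX_j-\Pi_kM_j(X_j).$$

Then (4.5) gives $\|G_{k,j}\|^2\le(\sqrt{54}+1)^2\sigma^2\kappa_j\le70\sigma^2\kappa_j$. This proves (4.7).

From (4.6), (4.7) and $q_{N,j}\le1$, induction on $j\ge n_0$ gives

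$$q_{k,j}\le(2^{N-k}+2^{-N-2})\exp\Big(140\sum_{i=n_0}^{j-1}\kappa_i\Big)\qquad(N\le k\le K). \tag{4.8}$$

*Step 3: the residual.* Suppose the left side of (4.2) is less than $\sigma^2N/210$. By (4.8), for $n_0\le j\le n$,

$$q_{K,j}\le2^{-N-1}e^{2N/3}<1.$$

Hence $\ell|(X_j,v_K)|\le\sqrt{54}\,\|M_j(X_j)\|$ by (4.5). If $s_j=1$, telescoping in (4.1) gives

$$\sum_{k=1}^K(M_j(X_j),v_k)=\ell(X_j,v_K)-\sqrt N\,\|f\|.$$

Therefore

$$\sqrt N\,\|f\|\le(\sqrt K+\sqrt{54})\|M_j(X_j)\|\le10\sqrt N\,\|M_j(X_j)\|.$$

So $\|M_j(X_j)\|\ge LD/(80N)$ at each of the $n'$ times with $s_j=1$. This proves (4.2). ∎

**THEOREM 4.1.** *Let $B$ be the ball of radius $2D$ about $0$. Suppose $\varepsilon=(LD\sigma^2\delta)^{1/4}$ satisfies $0<\varepsilon\le\min\{\sigma,LD\}$. For every procedure with values in $B$ and every $n_0$, there are affine admissible $M_j$ and independent, identically distributed Gaussian errors satisfying Assumption I such that*

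(i) *each $M_j$ vanishes at a point of norm at most $D$;*

(ii) *$\sup_x\|M_{j+1}(x)-M_j(x)\|\le\delta$ for all $j$;*

(iii) *$\mathrm E\,r_{M_n}(X_n)^2\ge c\,\varepsilon^2$ for some $n\ge n_0$.*

**PROOF.** In (4.1) take

$$N=\lceil LD/\varepsilon\rceil,\qquad h=\lceil\|f\|/\delta\rceil,\qquad s_j=\min\{1,(j-n_0)^+/h\}.$$

Then (i) and (ii) hold. Since $\delta=\varepsilon^4/(LD\sigma^2)\le\varepsilon$, we have $h\le2\varepsilon/\delta$. Consequently $\sigma^2N\ge h\varepsilon^2/2$. Also $LD/N\ge\varepsilon/2$.

Apply Lemma 5 on $[n_0,n_0+2h-1]$, with $n'=h$, $\rho=2D$ and $\alpha=1/2$. The expected sum of the $2h$ terms $\|M_j(X_j)\|^2$ is at least $ch\varepsilon^2$. The same is then true for some fixed frame, and (2.1) gives (iii). ∎

**THEOREM 4.2.** *Let $B=H$ and $M_n=M$. Let $\mathcal M$ be the class of functions $M=\frac L2(I-G)$, where $G$ is affine and nonexpansive and has a fixed point of norm at most $D$. In both statements below the errors are independent, with a common centred Gaussian law satisfying $\mathrm E\|\xi_1\|^2\le\sigma^2$.*

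(1) *For each $n\ge\sigma^2/(LD)^2$ there is such a law for which, given any procedure, some $M\in\mathcal M$ satisfies*

$$\frac1n\sum_{j\le n}\mathrm E\|M(X_j)\|^2\ge c\Big(\frac{LD\sigma^2}n\Big)^{2/3}. \tag{4.9}$$

(2) *There are one such law and one probability distribution on $\mathcal M$ with the following property. For every procedure and almost every $M$, almost surely,*

$$\liminf_{n\to\infty}\frac{\log^2n}{n^{1/3}}\sum_{j\le n}\|M(X_j)\|^2>0, \tag{4.10}$$

*and consequently*

$$\limsup_{n\to\infty}\,n^{1/3}(\log n)\,\|M(X_n)\|>0. \tag{4.11}$$

**PROOF.** For (1), apply Lemma 5 with $n_0=1$, $s_j\equiv1$, $\alpha=1/2$ and $N=\lceil(nL^2D^2/\sigma^2)^{1/3}\rceil$. Both terms in (4.2) are at least $c(LD\sigma^2)^{2/3}n^{1/3}$. Take expectations and fix a suitable frame.

For (2), take mutually orthogonal finite-dimensional subspaces $H_1,H_2,\dots$ of $H$. On $H_i$ place an independent copy of (4.1) and its errors, with $s_j\equiv1$ and parameters

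$$N=2^i,\qquad D_i=D/(2i),\qquad \sigma_i=\sigma/(2i).$$

Choose $\dim H_i$ so large that Lemma 5 holds with $n_0=1$, $n=8^i$ and $\alpha=2^{-i}$.

Let $M$ be the direct sum of these maps, equal to $\ell I$ on the remaining part of $H$, and let the error be the sum of the errors in the blocks. Since $\sum D_i^2\le D^2$ and $\sum\sigma_i^2\le\sigma^2$, we have $M\in\mathcal M$ and the error law is of the required kind.

Regard the frames and errors of all blocks other than the $i$-th as part of the random seed. Then the projections of the $X_j$ on $H_i$ form a procedure for the $i$-th block. By Lemma 5 and the Borel–Cantelli lemma, almost surely, for all large $i$,

$$\sum_{j\le8^i}\|M(X_j)\|^2\ge c\min\{\sigma^2,L^2D^2\}\,\frac{2^i}{i^2}.$$

Monotonicity of the partial sums and Fubini's theorem give (4.10). If (4.11) failed, the partial sums would be $o(n^{1/3}/\log^2n)$, contradicting (4.10). ∎

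**REMARKS.** (i) The bound (4.9) matches the leading term of (3.8), including its dependence on $L$, $D$ and $\sigma$, up to the logarithmic factor.

(ii) The exponent $\gamma$ in Corollary 3.2.1 is also necessary in the minimax sense. For a unit vector $v$, both functions $M(x)=Lx\pm b_nv$ are compatible with $M_j(x)=Lx$ for $j\le n$. For one of them, $\mathrm E\|M(X_n)\|^2\ge b_n^2$.

## § 5. Applications.

**(1) The cost of finding a fixed point.** Lai and Robbins [11] measured the cost of a design by its accumulated squared error. For a regular root on the line this cost is of order $\log n$.

Let $M_n=M=I-G$, where $G$ is nonexpansive on an infinite-dimensional $H$ and has a fixed point of norm at most $D$. For fixed $D$ and $\sigma$, *the minimax value of $\sum_{j\le n}\mathrm E\|M(X_j)\|^2$ under Assumption I has the exact order $n^{1/3}$*, with no logarithmic factor.

The lower bound is (4.9) with $L=2$. For the upper bound on this averaged criterion, Halpern's iteration with batches suffices. Start from $x_1=0$, let $\bar y_k$ be the mean of $k^2$ observations at $x_k$, and put

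$$x_{k+1}=\frac k{k+1}\Big(x_k-\frac12\bar y_k\Big).$$

Let $x'_k$ be the same sequence without errors. Lieder's theorem [13] states that, for a nonexpansive $T$ with a fixed point of norm at most $D$, the iteration $x'_1=0$, $x'_{k+1}=\frac k{k+1}Tx'_k$ satisfies $\|x'_k-Tx'_k\|\le2D/k$. With $T=(I+G)/2$ this gives $\|M(x'_k)\|\le4D/k$.

By the parallelogram law, $\|Tx-Tx'\|^2\le\|x-x'\|^2-\frac14\|M(x)-M(x')\|^2$. Hence

$$(k+1)^2\,\mathrm E\|x_{k+1}-x'_{k+1}\|^2\le k^2\,\mathrm E\|x_k-x'_k\|^2-\frac{k^2}4\mathrm E\|M(x_k)-M(x'_k)\|^2+\frac{\sigma^2}4.$$

Summation gives $\sum_{k\le K}k^2\,\mathrm E\|M(x_k)-M(x'_k)\|^2\le K\sigma^2$, and therefore

$$\sum_{k\le K}k^2\,\mathrm E\|M(x_k)\|^2\le2K(\sigma^2+16D^2).$$

The choice $K=\lceil(3n)^{1/3}\rceil$ covers the first $n$ observations and proves the assertion.

**(2) Learning in monotone games.** Let finitely many players choose actions in bounded closed convex sets with product $B$. Suppose each player's loss is convex and differentiable in that player's own action, and that the vector $M$ of these partial gradients is admissible. In each round, each player observes only an unbiased estimate, with bounded variance, of his or her own gradient at the profile played.

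Given a common bound $L$, every operation in (3.1) with $\tau=1$ can be performed separately by the players, provided each forms the medians of his or her own observations. Lemma 1 then applies to each player. The proof of Theorem 3.2 is unchanged, apart from constants depending on the number of players.

For $x,x'\in B$ we have $(M(x),x-x')\le r_M(x)\operatorname{diam}B$. By convexity, this bounds the gain from any unilateral deviation. Hence the profile actually played in round $n$ is an $\varepsilon_n$-Nash equilibrium, where

$$\varepsilon_n=O(n^{-1/3}\log^6n)\qquad\text{almost surely.}$$

No horizon is fixed in advance. For comparison, the last-iterate exponent obtained with noisy feedback in [1] is $1/7$.
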